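\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\TAR}{\mathit{TARSKI}}
\newcommand{\Eval}{\textnormal{\textsc{Eval}}}

\title{The Query Complexity of Finding a Tarski Fixed Point\\ Is $\Theta(nk)$ in Sufficiently High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Knaster--Tarski theorem, a monotone function $f$ from the grid $\{0,\ldots,n-1\}^k$ to itself has a fixed point. Iterating $f$ from the bottom vertex finds one with at most $(n-1)k$ queries. We prove that this path-following method is optimal up to a constant factor once the dimension $k$ is slightly more than quadratic in $n$.

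Specifically, we give a randomized lower bound of $\Omega\bigl(k\cdot\min\{n,\sqrt{k}/\log k\}\bigr)$ for all $n,k\ge2$. The deterministic and randomized query complexities are therefore $\Theta(nk)$ whenever $k\ge(n\log n)^2$. For each fixed $\gamma>0$, the quantum query complexity is also $\Theta(nk)$ whenever $k\ge n^{2+\gamma}$. The same characterizations hold on the $k$-th power of any finite lattice whose longest chain has $n$ elements. The best explicit lower bound previously stated in this regime was $\Omega(k\cdot n^{0.0072})$.
\end{abstract}

\section{Introduction}

The Knaster--Tarski theorem \cite{Tar55} asserts that an order-preserving map from a complete lattice to itself always has a fixed point. It underlies dataflow analysis and abstract interpretation \cite{Kil73,CC77}, and it yields pure equilibria in supermodular games \cite{Top79}. In these applications the fixed point is commonly computed by applying the map over and over until nothing changes. It is natural to ask whether monotonicity alone allows anything better.

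To state the question precisely, let $\cL_n^k=\{0,\ldots,n-1\}^k$, ordered coordinate by coordinate. Call $f:\cL_n^k\to\cL_n^k$ \emph{monotone} if $f(u)\le f(v)$ whenever $u\le v$. An algorithm knows $n$ and $k$, and a query at a vertex $v$ returns the whole vector $f(v)$. For randomized algorithms we count the expected number of queries on the worst input and require success probability $9/10$. For quantum algorithms we count calls to the unitary $|v,y\rangle\mapsto|v,\,y+f(v)\bmod n\rangle$ and require success probability $2/3$. We write $[k]=\{1,\ldots,k\}$, and $\log$ has base $2$.

The \emph{path-following method}, also called Kleene iteration, computes $\mathbf 0,f(\mathbf 0),f(f(\mathbf 0)),\ldots$. This sequence increases strictly until it reaches a fixed point, so $(n-1)k$ queries suffice. In low dimensions the method is far from optimal, since a recursive algorithm uses only $O(5^k(\log n)^{\lceil\log k\rceil})$ queries for $k\ge3$ \cite{CGLRY26}.

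Br\^anzei, Phillips, and Recker \cite{BPR24} studied the opposite regime, where $k$ is large relative to $n$. They proved a randomized lower bound of $\Omega(k+k\log n/\log k)$, which shows that path following is optimal on the Boolean hypercube and for every constant $n$. For growing $n\le k$, however, their bound is of order $k$ while path following costs order $nk$. Later work raised the lower bound to $\Omega(kn^{0.0072})$ \cite{LMYZ26b}. This left open whether some form of binary search can avoid paying for each of the $n$ levels of each coordinate.

\subsection{Our Contributions}

\begin{definition}[$\TAR(n,k)$]
The input is an oracle for a monotone function $f:\cL_n^k\to\cL_n^k$. The output is any vertex $v$ with $f(v)=v$.
\end{definition}

Our main result is that in high enough dimension, only a constant factor can be saved over path following.

\begin{theorem}\label{thm:rand}
There is a constant $c>0$ such that for all $n,k\ge2$, the randomized query complexity of $\TAR(n,k)$ is at least
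\[
c\cdot k\cdot\min\Bigl\{n,\ \frac{\sqrt k}{\log k}\Bigr\}.
\]
\end{theorem}

The same holds for quantum algorithms, in a slightly smaller range.

\begin{theorem}\label{thm:quant}
For each $\eta\in(0,1/2)$ there is a constant $c_\eta>0$ such that for all $n,k\ge2$, the quantum query complexity of $\TAR(n,k)$ is at least $c_\eta\cdot k\cdot\min\{n,\,k^{1/2-\eta}\}$.
\end{theorem}

Both bounds hold even if the fixed point is promised to be unique. They determine the complexity of solving $k$ monotone equations over any finite lattice once $k$ is large, and the answer depends on the lattice only through its height.

\begin{corollary}\label{cor:tight}
Let $\cM$ be a finite lattice whose longest chain has $n\ge2$ elements, for example $\cM=\{0,\ldots,n-1\}$. Consider finding a fixed point of a monotone function $f:\cM^k\to\cM^k$.
\begin{enumerate}[(a)]
\item If $k\ge(n\log n)^2$, the deterministic and randomized query complexities are $\Theta(nk)$, with absolute constants.
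\item If $\gamma>0$ and $k\ge n^{2+\gamma}$, the quantum query complexity is $\Theta(nk)$, with constants depending only on $\gamma$.
\end{enumerate}
\end{corollary}

The construction also determines, up to logarithmic factors, the worst-case value of a good initial guess.

\begin{theorem}\label{thm:warm}
Suppose the monotone function $f:\cL_n^k\to\cL_n^k$ has a unique fixed point, and the algorithm is given an integer $r$ and a vertex within $\ell_1$-distance $r$ of that fixed point. Then $(r+1)^2$ deterministic queries suffice. For $n=3$ and $k=r^2$, randomized algorithms need $\Omega(r^2/\log^2r)$ queries.
\end{theorem}

\paragraph{The idea.}
Our hard functions are built on a sequence of nested boxes. A \emph{layer} hides each box inside the previous one, using two kinds of special coordinates. A \emph{key} has to move one step away from the boundary of the box, and keys left on the boundary are reported only a few at a time. An \emph{anchor} has to end up exactly on the boundary, and it is hidden in a pool of coordinates that look alike.

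This puts the algorithm in a bind. If it keeps a pool away from the boundary, it misses the anchors. If it pushes the pool to the boundary, it runs into the keys. We use $m$ pools at the top of the box and $m$ pools at the bottom, and give each of the $m^2$ top--bottom pairs its own keys. Crossing the layer then takes $\Omega(m^2)$ queries.

A key uses up one unit of the total side length $(n-1)k$, while an anchor uses up as much as $n-1$. But there are about $m^2$ keys and only about $m\log k$ anchors. So for $m\approx n\log k$, each layer charges a constant number of queries per unit of length that it uses up.

\paragraph{The construction.}
Fix positive integers $m,\kappa,\lambda$ and an integer $w\ge2$. Let
\[
p=2\kappa mw,\qquad \Sigma=\Z_p^\kappa\times\Z_p^\kappa\times\Z_p^\lambda\times\Z_p^\lambda .
\]
For Theorem~\ref{thm:rand} we will take $\kappa=1$, $w=2$, and $\lambda=\Theta(\log k)$.

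A \emph{box} is a set $C=\prod_{i\in[k]}\{\ell_i,\ldots,h_i\}\subseteq\cL_n^k$. Its \emph{length} is $\sum_i(h_i-\ell_i)$, and coordinate $i$ is \emph{live} if $\ell_i<h_i$. Let $\pi_C$ be the monotone map that clamps each coordinate of a vertex to its interval in $C$.

\begin{definition}[Layer]\label{def:layer}
Let $C$ be a box with at least $2mp$ live coordinates. Split the first $2mp$ of them, in order, into \emph{pools} $I_1,\ldots,I_m,J_1,\ldots,J_m$ of size $p$. Number the members of each pool in order by $\Z_p$.

A \emph{layer} on $C$ is an $m\times m$ array of \emph{cells}, where cell $(s,t)$ holds a \emph{secret} $z_{s,t}=(\sigma_{s,t},\tau_{s,t},\alpha_{s,t},\beta_{s,t})\in\Sigma$. The secrets determine the following sets.
\begin{itemize}
\item $P_{s,t}$ is the set of members of $I_s$ whose numbers occur in $\sigma_{s,t}$, and $Q_{s,t}$ is the set of members of $J_t$ whose numbers occur in $\tau_{s,t}$. The elements of these sets are the \emph{keys}.
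\item $A_s$ is the set of non-key members of $I_s$ whose numbers occur in the vector $\sum_{t}\alpha_{s,t}\in\Z_p^\lambda$. Likewise, $B_t$ is the set of non-key members of $J_t$ whose numbers occur in $\sum_s\beta_{s,t}$. The elements of these sets are the \emph{anchors}.
\end{itemize}
Write $I,J,A,B$ for the unions of the sets $I_s,J_t,A_s,B_t$, respectively. The \emph{inner box} $C'\subseteq C$ has the following interval in coordinate $i$:
\[
\begin{array}{ll@{\qquad\qquad}ll}
\{\ell_i,\ldots,h_i-1\}&\text{if $i$ is a key in $I$,} & \{h_i\}&\text{if $i\in A$,}\\[2pt]
\{\ell_i+1,\ldots,h_i\}&\text{if $i$ is a key in $J$,} & \{\ell_i\}&\text{if $i\in B$.}
\end{array}
\]
All other intervals are the same as in $C$.
\end{definition}

Note that $A_s$ is determined by row $s$ of the array, and $B_t$ by column $t$.

\begin{definition}[Tests]\label{def:tests}
Fix a layer on $C$ and a vertex $v\in C$. A coordinate $i\in I$ is \emph{pressed} if $v_i=h_i$, and a coordinate $j\in J$ is \emph{pressed} if $v_j=\ell_j$. A pool is \emph{full} if at most $p/w$ of its members are not pressed. For $s,t\in[m]$, define the tests
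\[
\begin{array}{lll}
\sR(s,t): & J_t\text{ is not full,} & \text{or no member of }Q_{s,t}\text{ is pressed;}\\
\sR(s,*): & I_s\text{ is full,} & \text{or every member of }A_s\text{ is pressed;}\\[4pt]
\sF(s,t): & I_s\text{ is not full,} & \text{or no member of }P_{s,t}\text{ is pressed;}\\
\sF(*,t): & J_t\text{ is full,} & \text{or every member of }B_t\text{ is pressed.}
\end{array}
\]
Arrange them in two lists:
\begin{align*}
\text{the \emph{rising list}:}\quad&\sR(1,1),\ldots,\sR(1,m),\sR(1,*),\ \ \ldots\ \ ,\sR(m,1),\ldots,\sR(m,m),\sR(m,*);\\
\text{the \emph{falling list}:}\quad&\sF(1,1),\ldots,\sF(m,1),\sF(*,1),\ \ \ldots\ \ ,\sF(1,m),\ldots,\sF(m,m),\sF(*,m).
\end{align*}
At $v$, a test is \emph{reached} if all earlier tests in its list hold, and \emph{passed} if it is reached and holds. A list is \emph{complete} if all its tests hold.
\end{definition}

\begin{figure}[h]
\centering
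\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c|l}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$J_1$}&\multicolumn{1}{c}{$J_2$}&\multicolumn{1}{c}{$J_3$}&\\ \cline{2-4}
$I_1$&$P_{1,1},\,Q_{1,1}$&$P_{1,2},\,Q_{1,2}$&$P_{1,3},\,Q_{1,3}$&$\to A_1$\\ \cline{2-4}
$I_2$&$P_{2,1},\,Q_{2,1}$&$P_{2,2},\,Q_{2,2}$&$P_{2,3},\,Q_{2,3}$&$\to A_2$\\ \cline{2-4}
$I_3$&$P_{3,1},\,Q_{3,1}$&$P_{3,2},\,Q_{3,2}$&$P_{3,3},\,Q_{3,3}$&$\to A_3$\\ \cline{2-4}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$\downarrow B_1$}&\multicolumn{1}{c}{$\downarrow B_2$}&\multicolumn{1}{c}{$\downarrow B_3$}&
\end{tabular}
\caption{A layer with $m=3$. The rising list checks the sets $Q_{s,t}$ row by row and ends row $s$ with $A_s$. The falling list checks the sets $P_{s,t}$ column by column and ends column $t$ with $B_t$. Making a pool full satisfies one test of one list and activates $m$ tests of the other.}
\end{figure}

\begin{definition}[Extension through a layer]\label{def:ext}
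Fix a layer on $C$ with inner box $C'$. Define $\phi:C\to C$ as follows. For $i\in I_s$ and $j\in J_t$, using the first line that applies, let
\begin{align*}
\phi_i(v)&=\begin{cases}
\ell_i&\text{if $\sR(s,*)$ is not reached,}\\
h_i-1&\text{if $i\in P_{s,t'}$ for some $t'$ such that $\sF(s,t')$ is reached,}\\
h_i&\text{otherwise;}
\end{cases}\\
\phi_j(v)&=\begin{cases}
h_j&\text{if $\sF(*,t)$ is not reached,}\\
\ell_j+1&\text{if $j\in Q_{s',t}$ for some $s'$ such that $\sR(s',t)$ is reached,}\\
\ell_j&\text{otherwise.}
\end{cases}
\end{align*}
For $i\notin I\cup J$, let $\phi_i(v)=v_i$. The \emph{extension} of a function $g:C'\to C'$ is the function $f:C\to C$ given by
\begin{equation}\label{eq:ext}
f_i(v)=\begin{cases}
g_i(\pi_{C'}(v))&\text{if both lists are complete,}\\
h_i&\text{if only the rising list is complete and $i\notin I\cup B$,}\\
\ell_i&\text{if only the falling list is complete and $i\notin J\cup A$,}\\
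\phi_i(v)&\text{otherwise.}
\end{cases}
\end{equation}
\end{definition}

\begin{definition}[The family $\cG_n^k$]\label{def:family}
Let $n\ge2$ and $d\ge1$. The parameters $m,\kappa,\lambda,w,d$ are \emph{admissible} for $(n,k)$ if
\begin{equation}\label{eq:adm}
4mp\le k\qquad\text{and}\qquad (d-1)\bigl(2\kappa m^2+2\lambda m(n-1)\bigr)\le\frac{(n-1)k}{2}.
\end{equation}
Given admissible parameters, let $N=dm^2$ and view $z\in\Sigma^N$ as $d$ arrays of $m\times m$ secrets. Let $C_0=\cL_n^k$. For $q=1,\ldots,d$, use the $q$-th array as a layer on $C_{q-1}$ and call its inner box $C_q$.

Let $f^{(d)}:C_d\to C_d$ be the constant function with value $\pi_{C_d}(1,\ldots,1)$. For $q=d,\ldots,1$, let $f^{(q-1)}$ be the extension of $f^{(q)}$ through layer $q$. Finally, let $f^z=f^{(0)}$ and $\cG_n^k=\{f^z\mid z\in\Sigma^N\}$.
\end{definition}

We will show that finding the fixed point of $f^z$ amounts to learning all $N$ secrets, and that each query yields only a constant number of new ones on average.

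\subsection{Related Work}

\paragraph{Tarski fixed points in high dimensions.}
After \cite{BPR24}, the same authors proved a randomized lower bound of $\Omega(k\log^2n/\log k)$ \cite{BPR25}. Li, Ma, Yang, and Zhao proved a quantum lower bound of $\Omega(k\log n)$ \cite{LMYZ26a}. The closest work to ours is their second paper \cite{LMYZ26b}. It gives a quantum lower bound of $\Omega(k\log^2n)$ for $k\ge4$. It also shows that for every $a>0$ there is $\delta(a)>0$ such that $\Omega(kn^{\delta(a)})$ quantum queries are needed when $k>n^a$, with $\delta=0.0072$ for $a=2/203$. That bound comes from repeatedly composing hard instances with ordered search, and it applies to smaller dimensions than Corollary~\ref{cor:tight}. Our construction does not use ordered search.

\paragraph{Tarski fixed points in low dimensions.}
The $O(\log^kn)$ algorithm of Dang, Qi, and Ye \cite{DQY20} was improved in \cite{FPS22,CL22,CLY26,CGLRY26}, and a quasipolynomial-time algorithm appeared in \cite{QP26}. Etessami, Papadimitriou, Rubinstein, and Yannakakis \cite{EPRY20} proved a lower bound of $\Omega(\log^2n)$ for $k=2$, which Phillips extended to quantum algorithms \cite{Phi26}. The exponent of $\log n$ is now known to grow with $k$ \cite{CGLRY26,LW26,LMYZ26b,Zol26}. In particular, \cite{CGLRY26} proves a lower bound of $(\log n/\mathrm{polylog}\,k)^{\Omega(\log k)}$, which is aimed at $n$ much larger than $k$.

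\paragraph{Sources of the techniques.}
Responding only to the first failure in each direction is the mechanism of the functions in \cite{BPR24}. Padding an inner instance with top and bottom values until an outer one is solved appears in the chain construction of \cite{LMYZ26b}. Hiding a planted set behind a cardinality threshold is familiar from lower bounds for submodular optimization, such as \cite{SF11}. The quadratic cost of two interlocked iterations is reminiscent of Parys's nearly quadratic lower bound for nested least and greatest fixed points \cite{Par13}.

On the quantum side, Boneh and Zhandry \cite{BZ13} showed that $T$ queries to a random function with a large range cannot yield $T+1$ of its values. Lemma~\ref{lem:onemore} is a variant in which the algorithm may also check guesses. Its proof combines the polynomial method \cite{BBCMW01} with a hybrid argument \cite{BBBV97}, in the spirit of Zhandry's recording technique \cite{Zha19}. We give the proof in full.

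\section{Properties of the family of functions $\cG_n^k$}

We first check that extension through a layer preserves monotonicity and fixed points. Definitions \ref{def:layer}--\ref{def:ext} are unchanged if we reverse the order on every coordinate, transpose the array, and exchange $I$ with $J$, $P$ with $Q$, $A$ with $B$, and $\sR$ with $\sF$. The word \emph{symmetric} below refers to this exchange.

\begin{lemma}\label{lem:mono}
If $g:C'\to C'$ is monotone, then so is its extension $f$.
\end{lemma}

\begin{proof}
Let $u\le v$ be vertices of $C$. Going from $u$ to $v$, the set of pressed coordinates can only grow in $I$ and can only shrink in $J$. Hence a rising test that holds at $u$ holds at $v$, and a falling test that holds at $v$ holds at $u$. The same is then true of being reached and of being complete. Since $\ell_i\le h_i-1$ for live coordinates, it follows that $\phi(u)\le\phi(v)$.

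If the same lists are complete at $u$ and at $v$, then $f_i(u)$ and $f_i(v)$ are given by the same line of \eqref{eq:ext}. Each line is monotone, so $f(u)\le f(v)$.

Otherwise we claim that only the rising list is complete at $v$, or only the falling list is complete at $u$. Suppose first that the rising list is complete at $v$ but not at $u$. If the falling list is incomplete at $v$, the first alternative holds. If it is complete at $v$, then it is complete at $u$, and the second alternative holds. The case where the falling list is complete at $u$ but not at $v$ is symmetric.

By symmetry again, we may assume that only the rising list is complete at $v$. If $i\notin I\cup B$, then $f_i(v)=h_i\ge f_i(u)$. So let $i\in I\cup B$, which gives $f_i(v)=\phi_i(v)$.
\begin{description}
\item[Case 1: some list is incomplete at $u$.] Then $f_i(u)$ is $\ell_i$ or $\phi_i(u)$. Both are at most $\phi_i(v)$.
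\item[Case 2: both lists are complete at $u$.] Then $f(u)\in C'$.
\begin{enumerate}[(a)]
\item If $i\in B$, then $f_i(u)=\ell_i\le\phi_i(v)$.
\item If $i\in I_s$ is a key, then $f_i(u)\le h_i-1\le\phi_i(v)$, because $\sR(s,*)$ is reached at $v$.
\item If $i\in I_s$ is not a key, then $\phi_i(v)=h_i$ for the same reason.
\end{enumerate}
\end{description}
In all cases $f_i(u)\le f_i(v)$.
\end{proof}

\begin{lemma}\label{lem:fix}
Both lists are complete at every vertex of $C'$. The extension $f$ has the same fixed points as $g$.
\end{lemma}

\begin{proof}
At a vertex of $C'$, no key is pressed and every anchor is pressed. So all tests hold, and $f$ agrees with $g$ on $C'$. It remains to show that every fixed point of $f$ lies in $C'$.

Suppose the rising list is incomplete at $v$. Then $f_i(v)=\phi_i(v)$ for all $i\in J\cup A$. Consider the first test of this list that fails.
\begin{itemize}
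\item If it is $\sR(s,t)$, then some $j\in Q_{s,t}$ has $v_j=\ell_j$. Since $\sR(s,t)$ is reached, $f_j(v)\ge\ell_j+1$.
\item If it is $\sR(s,*)$, then some $i\in A_s$ has $v_i<h_i$. Since $\sR(s,*)$ is reached and $i$ is not a key, $f_i(v)=h_i$.
\end{itemize}
So $v$ is not a fixed point. The falling list is symmetric. Thus both lists are complete at any fixed point $v$, and then $v=g(\pi_{C'}(v))\in C'$.
\end{proof}

\begin{lemma}\label{lem:family}
For admissible parameters and every $z\in\Sigma^N$, the function $f^z$ is well defined and monotone. Its unique fixed point is $\pi_{C_d}(1,\ldots,1)$.
\end{lemma}

\begin{proof}
A layer has at most $2\kappa m^2$ keys and at most $2\lambda m$ anchors. So it reduces the length of the box by at most $2\kappa m^2+2\lambda m(n-1)$. By \eqref{eq:adm} and induction, each of $C_0,\ldots,C_{d-1}$ has length at least $(n-1)k/2$. Each therefore has at least $k/2\ge2mp$ live coordinates, as Definition~\ref{def:layer} requires. The remaining claims follow by applying Lemmas \ref{lem:mono} and \ref{lem:fix} to each layer.
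\end{proof}

The next lemma shows that the number of cells can be made proportional to $nk$.

\begin{lemma}\label{lem:param}
Suppose $n\ge2$ and $8\kappa w\lambda^2n^2\le k$. Then $m=\lambda n$ and $d=\lceil(n-1)k/(8\kappa m^2)\rceil$ give admissible parameters, and
\[
\frac{(n-1)k}{8\kappa}\le N\le k^2 .
\]
\end{lemma}

\begin{proof}
We have $4mp=8\kappa wm^2\le k$. Also $2\kappa m^2+2\lambda m(n-1)\le4\kappa m^2$ and $(d-1)\cdot4\kappa m^2\le(n-1)k/2$. This proves \eqref{eq:adm}. The lower bound on $N=dm^2$ is immediate, and $N\le(n-1)k+m^2\le nk\le k^2$.
\end{proof}

\section{Lower bounds}

In Sections \ref{sec:sim}--\ref{sec:quant} we fix admissible parameters, identify the cells of all $d$ layers with $[N]$, and write
\[
\eps_1=w^{-\kappa}\le\tfrac12,\qquad \eps_2=e^{-\lambda/(2w)} .
\]

\subsection{Simulating a query by guesses and reads}\label{sec:sim}

We replace access to $f^z$ with two simpler kinds of access to $z$.

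\begin{definition}[Reads and guesses]
A \emph{read} names a cell $c$ and returns $z_c$.

A \emph{guess} is a pair $(S,E)$, where $S\subseteq[N]$ is a nonempty set called the \emph{scope} and $E\subseteq\Sigma^S$. If $z_S\in E$, the guess is a \emph{hit} and returns $z_S$. Otherwise it returns only the word \emph{miss}.

A guess is \emph{$\eps$-unlikely} if, for every $c\in S$ and every assignment to the cells of $S\setminus\{c\}$, at most an $\eps$ fraction of the values of $z_c$ make it a hit.
\end{definition}

The following procedure evaluates $f^z$ using guesses and reads.

\paragraph{Procedure $\Eval(v)$.} Let $v^1=v$. For $q=1,\ldots,d$, do the following in layer $q$ at the vertex $v^q\in C_{q-1}$.
\begin{enumerate}[(a)]
\item Go through each of the two lists in order, stopping at its first failing test. If the first clause of a test (the one about fullness) is true, then the test holds. Otherwise decide the test by guessing that its second clause is true:
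\begin{itemize}
\item for $\sR(s,t)$ and $\sF(s,t)$, this is a \emph{key guess}, whose scope is the cell $(s,t)$;
\item for $\sR(s,*)$ and $\sF(*,t)$, this is an \emph{anchor guess}, whose scope is row $s$ or column $t$, respectively.
\end{itemize}
\item If both lists are complete, set $v^{q+1}=\pi_{C_q}(v^q)$ and continue.
\item Otherwise, read those of the following cells that are defined, and stop:
\begin{itemize}
\item the cell $(s,t)$, if the first failing rising test is $\sR(s,t)$;
\item the cell $(s,t)$, if the first failing falling test is $\sF(s,t)$;
\item the cell $(s_0,t_0)$, if the first failing rising test has first index $s_0$ and the first failing falling test has second index $t_0$.
\end{itemize}
\end{enumerate}

\begin{lemma}\label{lem:sim}
The procedure $\Eval(v)$ is well defined and has the following properties.
\begin{enumerate}[(i)]
\item It makes at most $4N$ guesses, of which at most two miss, followed by at most three reads.
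\item Its key guesses are $\eps_1$-unlikely and its anchor guesses are $\eps_2$-unlikely.
\item The answers it receives determine $f^z(v)$.
\item If $v$ is the fixed point of $f^z$, then every cell lies in the scope of a hit.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof rests on two facts about step (a):
\begin{align}
&\text{if $\sR(s,*)$ and $\sF(s,t)$ are both passed, then $(s,t)$ lies in the scope of a hit;}\label{eq:row}\\
&\text{if $\sF(*,t)$ and $\sR(s,t)$ are both passed, then $(s,t)$ lies in the scope of a hit.}\label{eq:col}
\end{align}
To see \eqref{eq:row}, consider the pool $I_s$. If it is full, then $\sF(s,t)$ was decided by a key guess on $(s,t)$, which hit. If it is not full, then $\sR(s,*)$ was decided by an anchor guess on row $s$, which hit. Statement \eqref{eq:col} is symmetric.

In particular, when both lists of layer $q$ are complete, the hits have returned all its secrets. The procedure then knows $C_q$, the vertex $v^{q+1}$, and the pools of the next layer. So it is well defined.

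\emph{Part (i).} There are $2m(m+1)d\le4N$ tests in total. A miss ends the scan of its list, and the procedure stops in the first layer that has a miss.

\emph{Part (ii).} A key guess for $\sF(s,t)$ is made only if $I_s$ is full. It hits only if all $\kappa$ entries of $\sigma_{s,t}$ name members that are not pressed. There are at most $p/w$ such members, so at most a $w^{-\kappa}$ fraction of the secrets give a hit.

An anchor guess for $\sR(s,*)$ is made only if more than $p/w=2\kappa m$ members of $I_s$ are not pressed. Fix $t$, and fix everything in row $s$ except $\alpha_{s,t}$. This determines the keys in $I_s$, of which there are at most $\kappa m$. So more than $\kappa m=p/(2w)$ members of $I_s$ are neither pressed nor keys. The guess hits only if no entry of $\sum_{t'}\alpha_{s,t'}$ names one of them. For uniform $\alpha_{s,t}$ this sum is uniform in $\Z_p^\lambda$, so the probability of a hit is at most $(1-\frac1{2w})^\lambda\le\eps_2$. The guesses for $\sR(s,t)$ and $\sF(*,t)$ are symmetric.

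\emph{Part (iii).} If the procedure gets through all $d$ layers, it knows $z$. Otherwise it stops in some layer $q$, and $f^z(v)=f^{(q-1)}(v^q)$ by the first line of \eqref{eq:ext}. It knows which tests of layer $q$ are reached and which are passed.

We first show that it knows $\phi(v^q)$. For the coordinates in $I$, it suffices to know $z_{s,t}$ whenever $\sR(s,*)$ and $\sF(s,t)$ are both reached. In that situation $\sR(s,t)$ is passed, since it precedes $\sR(s,*)$. There are four cases.
\begin{itemize}
\item $\sF(s,t)$ fails. Then the cell was read.
\item $\sF(s,t)$ and $\sR(s,*)$ are passed. Then \eqref{eq:row} applies.
\item $\sF(*,t)$ is passed. Then \eqref{eq:col} applies.
\item None of the above. Then $\sR(s,*)$ is the first failing rising test. The first failing falling test comes after $\sF(s,t)$ and no later than $\sF(*,t)$. So $(s,t)=(s_0,t_0)$, and the cell was read.
\end{itemize}
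The coordinates in $J$ are symmetric, and $\phi$ is the identity on the others.

If neither list is complete, then $f^{(q-1)}(v^q)=\phi(v^q)$ and we are done. Suppose only the rising list is complete; the remaining case is symmetric. The output agrees with $\phi(v^q)$ on $I$. In a coordinate $i\notin I$, it equals $\ell_i$ if $i\in B_t$ for some $t$ such that $\sF(*,t)$ is reached, and it equals $h_i$ otherwise. For each such $t$ and every $s$, both $\sF(s,t)$ and $\sR(s,*)$ are passed. By \eqref{eq:row} the procedure knows all of column $t$, and hence $B_t$.

\emph{Part (iv).} The fixed point lies in every box $C_q$. By Lemma~\ref{lem:fix}, both lists are complete in every layer, so \eqref{eq:row} applies to every cell.
\end{proof}

We let $\Eval(v)$ output the value given by part (iii). If it is fed answers that are consistent with no $z$, we let it output $\mathbf 0$.

\subsection{Lower bound for randomized algorithms}

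\begin{proposition}\label{prop:rand}
Suppose $\eps_2\le1/N$. Then the randomized query complexity of finding the fixed point of a function in $\cG_n^k$ is at least $N/120-1$.
\end{proposition}

\begin{proof}
Let $z$ be uniform in $\Sigma^N$, and let $\mathcal A$ be a deterministic algorithm that always makes at most $T$ queries. We claim that
\begin{equation}\label{eq:9T}
\Pr[\mathcal A\text{ queries the fixed point of }f^z]\le\frac{9T}{N}.
\end{equation}
In the \emph{real run}, each query of $\mathcal A$ is answered by $\Eval$. Call a cell \emph{open} once it has been read or has been the scope of a key guess, during any query so far. The \emph{ideal run} is the same as the real run with one change: an anchor guess whose scope contains a cell that is not open is answered with \emph{miss}, without looking at $z$. Call such a guess \emph{suppressed}.

The counts in Lemma~\ref{lem:sim}(i) follow from the control flow of $\Eval$, so they hold in the ideal run too. That run therefore has at most $2T$ misses and at most $3T$ reads. It also looks only at open cells. So at any moment, conditioned on the ideal run so far and on the secrets of the open cells, the other secrets are independent and uniform.

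We first compare the two runs. They agree unless some suppressed guess is in fact a hit. The scope of a suppressed guess contains a cell that is not open, so by Lemma~\ref{lem:sim}(ii) it is a hit with conditional probability at most $\eps_2$. At most $2T$ guesses are suppressed. Hence
\begin{equation}\label{eq:differ}
\Pr[\text{the runs differ}]\le2T\eps_2\le\frac{2T}{N}.
\end{equation}

Next we count open cells in the ideal run. Let $K$ be the number of key guesses made on cells that were not yet open. Each of these misses with conditional probability at least $1-\eps_1\ge1/2$. So the expected number of misses is at least $\mathbb E[K]/2$, which gives $\mathbb E[K]\le4T$. At most $K+3T$ cells are ever opened, so by Markov's inequality
\begin{equation}\label{eq:open}
\Pr[\text{the ideal run opens all $N$ cells}]\le\frac{7T}{N}.
\end{equation}

Suppose the runs agree and $\mathcal A$ queries the fixed point. By Lemma~\ref{lem:sim}(iv), every cell lies in the scope of a hit. In the ideal run, all cells in the scope of a hit are open. So \eqref{eq:9T} follows from \eqref{eq:differ} and \eqref{eq:open}.

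Now consider a randomized algorithm that, on every input in $\cG_n^k$, makes at most $M$ queries in expectation and succeeds with probability at least $9/10$. Abort it if it tries to make more than $10M$ queries, and otherwise let it query its own output at the end. By Markov's inequality, it now queries the fixed point with probability at least $4/5$, using at most $10M+1$ queries. Averaging \eqref{eq:9T} over its coins gives $4/5\le9(10M+1)/N$. Thus $M\ge N/120-1$.
\end{proof}

\subsection{Lower bound for quantum algorithms}\label{sec:quant}

We now allow reads and guesses in superposition. Encode answers as bit strings of a fixed length, with \emph{miss} encoded by the zero string. A \emph{read gate} maps $|c,y\rangle$ to $|c,y\oplus z_c\rangle$. An \emph{$\eps$-guess gate} has a first register that ranges over all $\eps$-unlikely guesses, and it XORs the answer to that guess into its second register.

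\begin{lemma}\label{lem:onemore}
Let $\eps\ge1/|\Sigma|$ and let $z$ be uniform in $\Sigma^N$. Consider a quantum circuit consisting of fewer than $N$ read gates, at most $G$ $\eps$-guess gates, and any number of unitaries independent of $z$. It outputs $z$ with probability at most $(2G+1)^2N\eps$.
\end{lemma}

\begin{proof}
For $\xi:\Sigma^N\to\mathbb C$, let $\|\xi\|^2=\mathbb E_z|\xi(z)|^2$. Expand $\xi$ in the characters of the abelian group $\Sigma^N$. For $W\subseteq[N]$, let $\xi^W$ be the sum of the terms whose character is nontrivial exactly on the cells of $W$. The components $\xi^W$ are orthogonal, and $\xi^W$ depends only on $z_W$. The \emph{degree} of $\xi$ is the largest $|W|$ with $\xi^W\ne0$. A function that depends on at most $D$ cells has degree at most $D$.

We start with an estimate. Let $(S,E)$ be an $\eps$-unlikely guess, and let $\mathbf 1_E$ be the indicator of $z_S\in E$. Then
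\begin{equation}\label{eq:small}
\xi^W=0\text{ for all }W\supseteq S\qquad\Longrightarrow\qquad\|\mathbf 1_E\,\xi\|\le\sqrt{N\eps}\,\|\xi\| .
\end{equation}
Indeed, for $c\in S$ let $\xi_c$ be the sum of those $\xi^W$ for which $c$ is the least element of $S\setminus W$. The functions $\xi_c$ are orthogonal and sum to $\xi$. Since $\xi_c$ does not depend on $z_c$, averaging over $z_c$ first gives $\|\mathbf 1_E\,\xi_c\|^2\le\eps\|\xi_c\|^2$. The triangle and Cauchy--Schwarz inequalities now give \eqref{eq:small}.

Write the state of the circuit on input $z$ as $\sum_b\psi_b(z)|b\rangle$, and let $\|\psi\|^2=\sum_b\|\psi_b\|^2$. Every gate preserves this norm. Let $V_D$ be the subspace of those $\psi$ for which every $\psi_b$ has degree at most $D$. The initial state lies in $V_0$, and unitaries independent of $z$ preserve each $V_D$.

After conjugating by Hadamard gates on the answer register, we may assume that each read gate and each guess gate multiplies $\psi_b(z)$ by a sign $\omega_b(z)$. We consider the two kinds of gates in turn.
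\begin{description}
\item[Read gates.] The sign $\omega_b$ depends on a single cell. So the gate maps $V_D$ into $V_{D+1}$.
\item[Guess gates.] Let $(S,E)$ be the guess written in $b$. The sign $\omega_b$ depends only on $z_S$ and equals $1$ when $z_S\notin E$. Given $\psi\in V_D$, write $\psi_b=\psi_b'+\psi_b''$, where $\psi_b'$ is the sum of the components with $W\supseteq S$. Then
\[
\omega_b\psi_b=\bigl(\omega_b\psi_b'+\psi_b''\bigr)+(\omega_b-1)\psi_b'' .
\]
The first term has degree at most $D$, because $\omega_b\psi_b^W$ depends only on $z_W$ when $W\supseteq S$. The second has norm at most $2\sqrt{N\eps}\,\|\psi_b\|$ by \eqref{eq:small}. Summing squares over $b$, the gate maps $\psi$ to within distance $2\sqrt{N\eps}\,\|\psi\|$ of $V_D$.
\end{description}
Let $D$ be the number of read gates applied so far, and apply these two facts to the orthogonal projection of the current state onto $V_D$. This projection has norm at most $1$. So the distance from the state to $V_D$ grows only at guess gates, and by at most $2\sqrt{N\eps}$ at each. The final state $\psi$ is therefore within distance $2G\sqrt{N\eps}$ of some $\tilde\psi\in V_{N-1}$ with $\|\tilde\psi\|\le1$.

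Let $\Gamma$ be the projection that keeps $\psi_b(z)$ if the output written in $b$ equals $z$, and sets it to zero otherwise. The success probability is $\|\Gamma\psi\|^2$. A guess with scope $[N]$ and $|E|\le1$ is $\eps$-unlikely, since $\eps\ge1/|\Sigma|$. So \eqref{eq:small}, applied to each $\tilde\psi_b$, gives $\|\Gamma\tilde\psi\|\le\sqrt{N\eps}$. Hence $\|\Gamma\psi\|\le(2G+1)\sqrt{N\eps}$.
\end{proof}

\begin{proposition}\label{prop:quant}
Suppose $\max\{\eps_1,\eps_2\}\le1/(300N^5)$. Then the quantum query complexity of finding the fixed point of a function in $\cG_n^k$ is at least $N/6$.
\end{proposition}

\begin{proof}
Let $\eps=\max\{\eps_1,\eps_2\}$. Since $|\Sigma|\ge w^\kappa$, we have $\eps\ge1/|\Sigma|$. Suppose some quantum algorithm finds the fixed point with $T<N/6$ queries.

Pad $\Eval$ so that it makes exactly $4N$ guesses followed by exactly three reads, using $E=\emptyset$ for the dummy guesses. Run it reversibly, with a fresh register for each question and each answer. To implement a quantum query to $f^z$, run $\Eval$, add its output to the answer register, and run $\Eval$ backwards. By Lemma~\ref{lem:sim}, this implementation is exact and uses $8N$ $\eps$-guess gates and six read gates.

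After the algorithm ends, run the guesses of $\Eval$ once more on its output. If the output is the fixed point, then the answers contain all of $z$, by Lemma~\ref{lem:sim}(iv). We obtain a circuit that outputs $z$ with probability at least $2/3$. It has $6T<N$ read gates and $G=8NT+4N\le6N^2$ guess gates. By Lemma~\ref{lem:onemore}, its success probability is at most
\[
(13N^2)^2\cdot N\eps\le\frac{169}{300}<\frac23,
\]
which is a contradiction.
\end{proof}

\subsection{Lower bounds for all side lengths and for other lattices}

To pass to longer sides and to other lattices we use a standard retraction, which generalizes the clamping reduction in \cite{BPR24}.

\begin{lemma}\label{lem:retract}
Let $\cM$ be a finite lattice that contains a chain of $n$ elements. Then $\TAR(n,k)$ reduces to finding a fixed point of a monotone function on $\cM^k$. The reduction preserves the number of fixed points. It simulates each classical query by one query and each quantum query by two.
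\end{lemma}

\begin{proof}
Let $x_0<\cdots<x_{n-1}$ be a chain in $\cM$. We may take $x_0$ to be the least element. Define $\iota(a)=x_a$ and $\rho(x)=\max\{a\mid x_a\le x\}$, and apply these maps coordinate by coordinate. Both are monotone, and $\rho\circ\iota$ is the identity.

For monotone $f:\cL_n^k\to\cL_n^k$, the function $\iota\circ f\circ\rho$ is monotone on $\cM^k$. Its fixed points lie in the image of $\iota$, and $\iota(v)$ is one of them exactly when $f(v)=v$. It can be evaluated with one query to $f$. A quantum simulation needs a second query to uncompute.
\end{proof}

In the next two proofs we may assume that $k$ exceeds a suitable constant, which for Theorem~\ref{thm:quant} depends on $\eta$. For bounded $k$ the claimed bounds are $O(1)$, and constant functions already require $\Omega(1)$ queries.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let
\[
\kappa=1,\qquad w=2,\qquad\lambda=\lceil8\ln k\rceil,\qquad n'=\min\bigl\{n,\lfloor\sqrt k/(4\lambda)\rfloor\bigr\}.
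\]
For large $k$ we have $n'\ge2$. Also $8\kappa w\lambda^2n'^2\le k$. So Lemma~\ref{lem:param} gives a family $\cG_{n'}^k$ with $(n'-1)k/8\le N\le k^2$. Moreover $\eps_2=e^{-\lambda/4}\le k^{-2}\le1/N$. By Proposition~\ref{prop:rand} and Lemma~\ref{lem:retract}, the randomized query complexity of $\TAR(n,k)$ is at least
\[
\frac{(n'-1)k}{960}-1=\Omega\Bigl(k\cdot\min\Bigl\{n,\frac{\sqrt k}{\log k}\Bigr\}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Let
\[
\kappa=\lceil22/\eta\rceil,\qquad w=\lceil k^{\eta/2}\rceil,\qquad\lambda=\lceil22\,w\ln k\rceil,\qquad n'=\min\bigl\{n,\lfloor k^{1/2-\eta}\rfloor\bigr\}.
\]
Then $8\kappa w\lambda^2n'^2=O_\eta(k^{1-\eta/2}\log^2k)$. For large $k$ this is at most $k$, and $n'\ge2$. So Lemma~\ref{lem:param} gives a family $\cG_{n'}^k$ with $(n'-1)k/(8\kappa)\le N\le k^2$.

Both $\eps_1$ and $\eps_2$ are at most $k^{-11}$, which is at most $1/(300N^5)$ when $k\ge300$. By Proposition~\ref{prop:quant} and Lemma~\ref{lem:retract}, the quantum query complexity of $\TAR(n,k)$ is at least $N/12\ge(n'-1)k/(96\kappa)$. Since $\kappa$ depends only on $\eta$, the theorem follows.
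\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
A strictly increasing sequence in $\cM^k$ takes at most $(n-1)k$ steps, so path following gives the upper bounds. By Lemma~\ref{lem:retract}, it suffices to prove the lower bounds for $\TAR(n,k)$.

For (a), we check that $\sqrt k/\log k\ge n/8$ and apply Theorem~\ref{thm:rand}. If $k\le n^8$, then $\sqrt k/\log k\ge(n\log n)/(8\log n)$. If $k>n^8$, then $\log k\le4k^{1/4}$ gives $\sqrt k/\log k\ge k^{1/4}/4\ge n/4$.

For (b), apply Theorem~\ref{thm:quant} with $\eta=\frac12-\frac1{2+\gamma}$, so that $k^{1/2-\eta}\ge n$.
\end{proof}

\section{Upper bound when the fixed point is near a known vertex}

A single layer with about $r$ anchors costs nearly $r^2$ queries. This section shows that no monotone function whose unique fixed point is within distance $r$ of a known vertex can cost much more.

\begin{proposition}\label{prop:warm}
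Let $f:\cL_n^k\to\cL_n^k$ be monotone with a unique fixed point $a$. Given an integer $r$ and a vertex $x$ with $\|x-a\|_1\le r$, a deterministic algorithm finds $a$ with at most $(r+1)^2$ queries.
\end{proposition}

\begin{proof}
Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. If $f(y)\le y$, then iterating $f$ from $y$ descends to a fixed point, so $a\le y$. Similarly, $f(y)\ge y$ implies $a\ge y$. The algorithm repeats the following stage.
\begin{enumerate}[(a)]
\item Set $u^0=x$ and $u^{t+1}=u^t\vee f(u^t)$ for $t=0,\ldots,r-1$. Let $u=u^r$.
\item Query $u$. If $f(u)=u$, return $u$.
\item Otherwise choose $j$ with $f_j(u)<u_j$, and decrease $x_j$ by one.
\end{enumerate}
We first show that $u\ge a$. Let $y^t=u^t\wedge a$. By monotonicity $f(y^t)\le f(u^t)\wedge a$, so $y^{t+1}\ge y^t\vee f(y^t)$. If $y^t\ne a$, then $f(y^t)\not\le y^t$, and hence $y^{t+1}$ is strictly greater than $y^t$. Since $\|a-y^0\|_1\le r$, we get $y^r=a$.

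If the algorithm reaches step (c), then $u\ge a$ and $u\ne a$. So $f(u)\not\ge u$, and the index $j$ exists. If $u_j>x_j$, then $u_j=f_j(u^t)\le f_j(u)$ for some $t$, which contradicts the choice of $j$. Thus $u_j=x_j$, and
\[
a_j=f_j(a)\le f_j(u)<x_j .
\]
So step (c) reduces $\|x-a\|_1$ by one. A stage that starts with $x=a$ returns $a$. There are therefore at most $r+1$ stages, each with $r+1$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
The upper bound is Proposition~\ref{prop:warm}. For the lower bound, let $n=3$ and $k=r^2$ with $r$ large. Use a single layer, with
\[
d=1,\qquad\kappa=1,\qquad w=2,\qquad\lambda=\lceil8\ln k\rceil,\qquad m=\lfloor r/(2\lambda)\rfloor .
\]
These parameters are admissible, since $4mp=16m^2\le k$. In the inner box, the interval of every coordinate that is not an anchor contains $1$. By Lemma~\ref{lem:family}, the fixed point is thus within $\ell_1$-distance $2\lambda m\le r$ of $(1,\ldots,1)$. Also $\eps_2\le k^{-2}\le1/N$. Proposition~\ref{prop:rand} gives a lower bound of $m^2/120-1=\Omega(r^2/\log^2r)$.
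\end{proof}

\section{Discussion}

It remains open how large the dimension must be before path following becomes optimal. For $k=n$, for instance, Theorem~\ref{thm:rand} gives $\Omega(n^{3/2}/\log n)$, while path following uses $O(n^2)$ queries. Proposition~\ref{prop:warm} suggests why our method stops near $k=n^2$. A layer that costs $k$ queries needs at least about $\sqrt k$ anchors, and we never use an anchor again, so the coordinates run out after about $\sqrt k$ such layers. Reaching smaller dimensions in this way would seem to require reusing anchors.

We have also not determined the leading constant. Is the deterministic query complexity $(n-1)k-o(k)$ for every fixed $n$?

\end{document}
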